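\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{subsection}
\theoremstyle{plain}
\newtheorem{thm}[subsection]{Theorem}
\newtheorem{prop}[subsection]{Proposition}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{cor}[subsection]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[subsection]{Definition}
\newtheorem{notn}[subsection]{Notation}
\newtheorem{cont}[subsection]{Contents}
\theoremstyle{remark}
\newtheorem{rem}[subsection]{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\mathbf e}
\newcommand{\ux}{\underline x}
\newcommand{\uw}{\underline w}
\newcommand{\eps}{\varepsilon}

\title[The Bovdi--Geche conjecture for arbitrary activations]{The Bovdi--Geche universality conjecture for arbitrary activation functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
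Bovdi and P\'al proved that a single neuron over a large finite field is universal when its activation function is the leading digit of the discrete logarithm. We replace the leading digit by an arbitrary function taking each value with density bounded below. We show that the neuron remains universal for almost all primitive elements, with a power saving, and over prime fields for all but boundedly many. Moreover, for every such Boolean activation function $\Phi$ on a large prime field, at least one of $\Phi(z)$ and $\Phi(1/z)$ is universal. The results on prime fields rest on a version for nilsequences of Bourgain's bound on sparse exponential sums.
\end{abstract}
\maketitle

\section{Introduction}

A neuron over a finite field evaluates an affine form and passes the result through an activation function. Bovdi and Geche conjectured that one neuron can compute every function on a given grid if the activation function reads off the leading digit of a discrete logarithm, provided that the field and the base of the logarithm are chosen suitably. Bovdi and P\'al \cite{BP} recently proved that over large fields every base will do. In this paper we ask whether the leading digit plays any role: \emph{is the conjecture true for an arbitrary function of the discrete logarithm?} We show that it is, and that unsuitable bases are very rare. The statements require a few definitions.

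\begin{defn} Let $\F$ be a finite field of cardinality $Q$, let $Y$ be a set with $q\geq2$ elements, and let $\Phi:\F^*\to Y$ be a map, called the activation function. For $X\subseteq\F^n$, a pair $(\uw,T)\in\F^n\times\F$ realises $f:X\to Y$ if
$$T+\langle\ux,\uw\rangle\neq0\quad\textrm{and}\quad\Phi(T+\langle\ux,\uw\rangle)=f(\ux)\qquad(\forall\ux\in X).$$
Let $N\geq2$. We call $\Phi$ $N$-universal if for every $n$ and every $X\subseteq\F^n$ with $|X|\leq N$ each map $f:X\to Y$ is realised by some pair.
\end{defn}

\begin{defn} A colouring is a map $\kappa:\Z/(Q-1)\Z\to Y$. Its densities are the numbers $\alpha_y=|\kappa^{-1}(y)|/(Q-1)$, and it is balanced if they all equal $1/q$. For a primitive element $\eps\in\F^*$ we define the activation function $\Phi_{\kappa,\eps}$ by
$$\Phi_{\kappa,\eps}(\eps^a)=\kappa(a).$$
\end{defn}

The case treated in \cite{BP} is the balanced colouring by $q$ intervals. The proof there uses that the Fourier coefficients of an interval have $\ell^1$-norm $O(\log Q)$. For a general colour class this norm can have order $\sqrt Q$, and the argument gives nothing. In fact the conclusion cannot hold for every $\eps$, since for a fixed $\eps$ all maps $\F^*\to Y$ are of the form $\Phi_{\kappa,\eps}$.

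\begin{defn} Let $R_f(\kappa,\eps)$ be the number of pairs which realise $f$ with respect to $\Phi_{\kappa,\eps}$, and set
$$D_N(\kappa,\eps)=\sup\Big|\frac{R_f(\kappa,\eps)}{Q^{n+1}}-\prod_{\ux\in X}\alpha_{f(\ux)}\Big|,$$
where the supremum is over all $n$, all $X\subseteq\F^n$ with $|X|\leq N$, and all $f:X\to Y$.
\end{defn}

\begin{thm}\label{thm:all} There are $C_N,c_N>0$, depending only on $N$, such that for every finite field $\F$ and every colouring $\kappa$ the average of $D_N(\kappa,\eps)$ over the primitive elements $\eps$ is at most $C_N\,q\,Q^{-c_N}$.
\end{thm}

\begin{thm}\label{thm:prime} For all $N$, $q$ and $\tau>0$ there is a $C$ such that for every prime field and every colouring $\kappa$ we have $D_N(\kappa,\eps)\leq\tau$ for all but at most $C$ primitive roots $\eps$.
\end{thm}

If all densities are at least $\delta$, then $q\leq1/\delta$ and the main term is at least $\delta^N$. Hence we get the following

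\begin{cor}\label{cor:main} Let $\kappa$ have all densities at least $\delta>0$. The proportion of primitive elements $\eps$ for which $\Phi_{\kappa,\eps}$ is not $N$-universal is $O_{N,\delta}(Q^{-c_N})$. If $Q$ is prime, then their number is $O_{N,\delta}(1)$.\qed
\end{cor}

The number of exceptions must be allowed to grow with $N$ (see Remark~\ref{rem:sharp}). Our third theorem shows that this growth is caused entirely by small multiplicative relations between them.

\begin{defn} Two primitive roots $\eps,\eps'$ modulo $p$ are $H$-unrelated if $\eps^a\neq(\eps')^b$ for all integers $1\leq a,b\leq H$.
\end{defn}

\begin{thm}\label{thm:few} For all $N$, $q$, $K$ and $\tau>0$ there is an $H$ with the following property. Let $p>H$ be a prime, let $\eps_1,\ldots,\eps_K\in\F_p^*$ be pairwise $H$-unrelated primitive roots, and let $\kappa$ be a colouring with
$$\sum_{y\in Y}\alpha_y^{1/K}\geq q-1+\tau.$$
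Then $\Phi_{\kappa,\eps_j}$ is $N$-universal for at least one $j$.
\end{thm}

The roots $\eps$ and $\eps^{-1}$ are $H$-unrelated when $p-1>2H$, and $\sqrt\alpha+\sqrt{1-\alpha}>1$ for $0<\alpha<1$. So the case $q=K=2$ gives

\begin{cor}\label{cor:inverse} Let $\delta>0$ and let $p$ be a prime which is large in terms of $N$ and $\delta$. If $\Phi:\F_p^*\to\{0,1\}$ takes both values at least $\delta p$ times, then at least one of $\Phi(z)$ and $\Phi(1/z)$ is $N$-universal.\qed
\end{cor}

For balanced colourings Theorem~\ref{thm:few} applies with $K=\lceil q\log q\rceil$, whatever $N$ is, since then $q^{-1/K}\geq\exp(-1/q)>1-1/q$. This value is asymptotically optimal.

\begin{prop}\label{prop:sharp} Let $0<\tau<1$, let $q$ be large in terms of $\tau$, and let $K\leq(1-\tau)q\log q$. Then there are $N$ and $H$ with the following property. For every prime $p>H$ with $q\mid p-1$ and all pairwise $H$-unrelated primitive roots $\eps_1,\ldots,\eps_K$ there is a balanced colouring $\kappa$ such that no $\Phi_{\kappa,\eps_j}$ is $N$-universal.
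\end{prop}

\begin{rem} Theorem~\ref{thm:prime} does not extend to all finite fields. If $Q=2^m$ and $\kappa(a)=\mathrm{Tr}(\eps^a)$, then each of the $m$ conjugates of $\eps$ gives the activation function $\mathrm{Tr}$, which realises only $\F_2$-affine maps. We also note that our results yield weight vectors independent of the target function, as in the complex Theorem~1.8 of \cite{BP}. Indeed, let $|X|\leq N$ and let $\underline v_f$ run through the standard basis of $\F^{Y^X}$. An $Nq^N$-universal activation function realises $(\ux,\underline v_f)\mapsto f(\ux)$, and so one $\uw$ serves every $f$.
\end{rem}

We prove Theorem~\ref{thm:all} by applying the degree lowering method of Peluse \cite{Pe} and Peluse--Prendiville \cite{PP} in the multiplicative group. This reduces the problem to the character sums estimated in \cite{BP}. The abstract form of the method which we use resembles the joint ergodicity criterion of Frantzikinakis \cite{Fr}.

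The main ingredient of the other two theorems is Theorem~\ref{thm:indep}, which says that arbitrary nilsequences on $\F_p$ become independent when they are composed with unrelated power maps, of any degree. For polynomial phases this follows from Bourgain's estimate for sparse exponential sums \cite{Bo}, and we use the binomial case of that estimate. The other close earlier result is the Gowers uniformity of trace functions of small conductor, such as $\exp(2\pi iz^{-1}/p)$, due to Fouvry, Kowalski and Michel \cite{FKM}. Our use of dilations and fourth moments goes back to Mordell and Akulinichev \cite{Ak}. The last step of the proof of Theorem~\ref{thm:few} uses the principle, familiar from graph limits \cite{LS}, that every pattern occurs where all colours have positive local density. The constants in Theorems~\ref{thm:prime} and~\ref{thm:few} come from a compactness argument and are not explicit.

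\begin{cont} Section~2 contains the proof of Theorem~\ref{thm:all}. In Section~3 we prove the independence theorem, and in Section~4 we deduce from it the results on prime fields.
\end{cont}

\section{Almost all primitive elements and degree lowering}

\begin{notn} We write $\E$ for averages, and call a function $1$-bounded if its modulus is at most $1$. For a complex function $g$ on a finite abelian group $Z$ set $\Delta_vg(u)=g(u+v)\overline{g(u)}$. For $h\in Z^m$ set $\Delta_h=\Delta_{h_1}\cdots\Delta_{h_m}$ and $|h|=h_1+\cdots+h_m$. The Gowers norms are given by
$$\|g\|_{U^m}^{2^m}=\E_{u\in Z,\,h\in Z^m}\Delta_hg(u),$$
and they increase with $m$; see \cite[Chapter~11]{TV} for their basic properties. Let $\mathcal C$ denote complex conjugation. For $h^0,h^1\in Z^m$ and $\omega\in\{0,1\}^m$ put $h^\omega=(h_1^{\omega_1},\ldots,h_m^{\omega_m})$. If $b_i:Z^m\to\mathbb C$ is $1$-bounded and independent of the $i$-th coordinate for each $i$, then $m$ applications of the Cauchy--Schwarz inequality give the box inequality
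\begin{equation}\label{eq:box}
\Big|\E_hF(h)\prod_{i=1}^mb_i(h)\Big|^{2^m}\leq\E_{h^0,h^1}\prod_{\omega\in\{0,1\}^m}\mathcal C^{|\omega|}F(h^\omega).
\end{equation}
For $F(h)=g(u+|h|)$ the right hand side is $\|g\|_{U^m}^{2^m}$.
\end{notn}

\begin{lemma}\label{lem:neumann} Let $X\subseteq\F^n$ with $|X|\leq N$, and let $g_{\ux},g'_{\ux}:\F\to[0,1]$ for $\ux\in X$. Then
$$\Big|\E_{\uw,T}\Big(\prod_{\ux\in X}g_{\ux}(T+\langle\ux,\uw\rangle)-\prod_{\ux\in X}g'_{\ux}(T+\langle\ux,\uw\rangle)\Big)\Big|\leq\sum_{\ux\in X}\|g_{\ux}-g'_{\ux}\|_{U^N}.$$
In particular, writing $A_{\eps,y}=\Phi_{\kappa,\eps}^{-1}(y)\subset\F$, we have
\begin{equation}\label{eq:disc}
D_N(\kappa,\eps)\leq N\max_{y\in Y}\|1_{A_{\eps,y}}-\alpha_y\|_{U^N}.
\end{equation}
\end{lemma}

\begin{proof} This is the generalised von Neumann inequality. Telescope the difference, and consider the term containing $g_{\ux}-g'_{\ux}$. For each $\ux'\neq\ux$ in $X$ choose $v_{\ux'}\in\F^{n+1}$ whose affine form equals $1$ at $\ux$ and $0$ at $\ux'$. Shift $(\uw,T)$ by $\sum h_{\ux'}v_{\ux'}$, average over the $h_{\ux'}\in\F$, and apply \eqref{eq:box}.
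\end{proof}

\begin{lemma}\label{lem:lowering} Let $\lambda$ be a random element of $Z^k$, with any distribution, and set
$$\Lambda(g_1,\ldots,g_k)=\E_\lambda\E_{u\in Z}\prod_{i=1}^kg_i(u+\lambda_i).$$
Let $r\geq2$, $B\geq1$ and $0\leq\sigma\leq1$, and assume that
\begin{enumerate}
\item[(i)] $|\Lambda(\chi_1,\ldots,\chi_k)|\leq\sigma$ if the $\chi_i$ are characters, not all trivial;
\item[(ii)] $|\Lambda(g_1,\ldots,g_k)|\leq B\min_i\|g_i\|_{U^r}$ if the $g_i$ are $1$-bounded.
\end{enumerate}
Then $|\Lambda(g_1,\ldots,g_k)-\prod_i\E g_i|\leq CB\sigma^c$ for all $1$-bounded $g_i$, where $C,c>0$ depend only on $k$ and $r$.
\end{lemma}

\begin{proof} Let $\delta_j$ be the supremum of $|\Lambda(g_1,\ldots,g_k)-\prod_i\E g_i|$ over the $1$-bounded tuples in which $g_{j+1},\ldots,g_k$ are characters. Then $\delta_0\leq\sigma$, so it suffices to prove that $\delta_j\leq CB^{1/2}\delta_{j-1}^c$ for some $0<c\leq1/2$. Fix $j\geq1$ and such a tuple, and set
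$$G_\lambda(u)=\prod_{i\neq j}g_i(u+\lambda_i-\lambda_j),\qquad F=\E_\lambda G_\lambda,\qquad F_0=\tfrac12(F-\E F).$$
If we put any function $g$ in the $j$-th slot of $\Lambda$, we get $\E(gF)$. Taking $g=1$, $g=\overline{F_0}$ and $g$ a nontrivial character in turn, we find that
\begin{gather*}
\Big|\Lambda(g_1,\ldots,g_k)-\prod_i\E g_i\Big|\leq\delta_{j-1}+2\|F_0\|_2,\\
2\|F_0\|_2^2\leq B\|F_0\|_{U^r},\qquad\|F_0\|_{U^2}^2\leq\delta_{j-1}.
\end{gather*}
So it is enough to show for every $m\geq1$ that
\begin{equation}\label{eq:lower}
\beta^{2^m+2}\leq\|F_0\|_{U^{m+1}}^2+\delta_{j-1},\quad\textrm{where }\beta=\tfrac12\|F_0\|_{U^{m+2}}^{2^{m+2}}.
\end{equation}

For $h\in Z^m$ choose a character $\xi_h$ which maximises the quantity $a_h=|\E_u\Delta_hF_0(u)\xi_h(u)|$. Then $\E_ha_h\geq\E_h\|\Delta_hF_0\|_{U^2}^4=2\beta$. Let $\mathcal H=\{h\mid a_h\geq\beta\}$. There are constants $c_h$ with $|c_h|=1_{\mathcal H}(h)$ such that
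$$\beta\leq\E_u\E_h\,\Delta_hF_0(u)\,c_h\xi_h(u).$$
Every factor of $\Delta_hF_0(u)$ other than $F_0(u+|h|)$ is independent of some $h_i$. Moreover $F_0$ is the mean of the random function $G$ which equals $G_\lambda$ or the constant $-\E F$, each with probability $1/2$. Applying \eqref{eq:box} for fixed $u$ and $G$, and then Jensen's inequality, we get
$$\beta^{2^m}\leq\E_{h^0,h^1}\Big(\E_{G,u}\prod_\omega\mathcal C^{|\omega|}\big(G(u+|h^\omega|)\,c_{h^\omega}\xi_{h^\omega}(u)\big)\Big).$$
The inner average vanishes unless $h^0\in\mathcal H$. Suppose that the character $\xi=\prod_\omega\mathcal C^{|\omega|}\xi_{h^\omega}$ is nontrivial. Then the constant choice of $G$ contributes zero. The other choice contributes, up to a $1$-bounded constant, a value of $\Lambda$ with $\xi$ in the $j$-th slot and $\prod_\omega\mathcal C^{|\omega|}g_i(\cdot+|h^\omega|)$ in the $i$-th slot for $i\neq j$. The latter function is constant for $i>j$, so the inner average has modulus at most $\delta_{j-1}$.

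Hence there is an $h^1$ such that a proportion at least $\beta^{2^m}-\delta_{j-1}$ of all $h=h^0$ satisfy
$$h\in\mathcal H\quad\textrm{and}\quad\xi_h=\xi'_h,\quad\textrm{where }\xi'_h=\prod_{\omega\neq0}\mathcal C^{|\omega|+1}\xi_{h^\omega}.$$
Each factor of $\xi'_h$ is independent of some $h_i$. Using \eqref{eq:box} for fixed $u$ and $v$ we obtain
\begin{align*}
\beta^2(\beta^{2^m}-\delta_{j-1})&\leq\E_h\big|\E_u\Delta_hF_0(u)\xi'_h(u)\big|^2
=\E_{u,v}\E_h\Delta_h\Delta_vF_0(u)\xi'_h(v)\\
&\leq\E_v\|\Delta_vF_0\|_{U^m}\leq\|F_0\|_{U^{m+1}}^2,
\end{align*}
which gives \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}] Let $M=Q-1$, $Z=\Z/M\Z$ and $k=2^N$. We may assume that $Q\geq2k$. Fix a discrete logarithm $\log:\F^*\to Z$. The primitive elements $\eps$ correspond bijectively to the units $\ell\in Z^*$ in such a way that $\Phi_{\kappa,\eps}(z)=\kappa(\ell\log z)$.

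For $\omega\in\{0,1\}^N$ let $L_\omega=T+\langle\omega,\uw\rangle$, and let $\Omega\subset\F^{N+1}$ be the set where no $L_\omega$ vanishes. Its density is at least $1-k/Q\geq1/2$. Set $\lambda_\omega=\ell\log L_\omega$, where $\ell\in Z^*$ and $(\uw,T)\in\Omega$ are uniform and independent. Since $\Omega$ is invariant under dilations, the associated form $\Lambda$ equals $\E\prod_\omega g_\omega(\lambda_\omega)$. For $g=1_{\kappa^{-1}(y)}-\alpha_y$, which has mean zero, we therefore have
\begin{equation}\label{eq:average}
\E_\eps\|1_{A_{\eps,y}}-\alpha_y\|_{U^N}^k=\Lambda(g,\ldots,g)+O_N(1/Q).
\end{equation}
By the Weil bound, in the form of \cite[Lemma~2.4]{BP}, the sum of $\prod_\omega\chi_\omega(L_\omega)$ over $\Omega$ is $O_N(Q^{N+1/2})$ for multiplicative characters $\chi_\omega$ which are not all principal. So condition (i) of Lemma~\ref{lem:lowering} holds with $\sigma=O_N(Q^{-1/2})$.

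To check (ii), fix an index $\nu\in\{0,1\}^N$ and a point of $\Omega$, and write $a_\omega=\log L_\omega$. The contribution of this point to $\Lambda$ is $M/\varphi(M)$ times
$$I=\E_{u,\ell\in Z}1_{Z^*}(\ell)\prod_\omega g_\omega(u+\ell a_\omega).$$
Shift $(u,\ell)$ by $t_\nu(1,0)+\sum_{\omega\neq\nu}t_\omega(-a_\omega,1)$, where $t\in Z^k$. Then the factor $1_{Z^*}$ is independent of $t_\nu$, and the factor $g_\omega$ is independent of $t_\omega$ for $\omega\neq\nu$. The argument of $g_\nu$ moves by $\sum_\omega t_\omega b_\omega$, where $b_\nu=1$ and $b_\omega=a_\nu-a_\omega$ otherwise. By \eqref{eq:box},
$$|I|^{2^k}\leq\E_{h\in\prod_\omega b_\omega Z}\,\E_u\Delta_hg_\nu(u).$$
When one $h_\omega$ is fixed and the others range over subgroups, the average on the right is nonnegative. We may thus enlarge the subgroups $b_\omega Z$ to $Z$ one at a time, at the cost of their indices $\gcd(b_\omega,M)$. This gives
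$$|I|\leq\sum_\omega\gcd(b_\omega,M)\,\|g_\nu\|_{U^k}.$$
Let $d(M)$ be the number of divisors of $M$. For $\omega\neq\nu$ the forms $L_\nu,L_\omega$ are linearly independent, so the mean of $\gcd(b_\omega,M)$ over $\Omega$ is at most $2\,\E_{b\in Z}\gcd(b,M)\leq2d(M)$. As $M/\varphi(M)\leq d(M)$, condition (ii) holds with $r=k$ and $B=2k\,d(M)^2=Q^{o(1)}$.

Lemma~\ref{lem:lowering} now shows that \eqref{eq:average} is $O_N(Q^{-c})$ for some $c=c(N)>0$. The theorem follows from H\"older's inequality and \eqref{eq:disc}, after summing over $y$.
\end{proof}

\section{Power maps and the independence of nilsequences}

\begin{notn}\label{notn:nil} We write $\e(z)=\exp(2\pi iz/p)$ for $z\in\F_p$. Exponents are taken modulo $p-1$, with the convention $0^\ell=0$. For filtered nilmanifolds $G/\Gamma$, polynomial sequences and complexity we follow \cite[Section~2]{CS}; in particular $G$ is connected and simply connected. A polynomial sequence $g$ is $p$-periodic if $g(z+p)\Gamma=g(z)\Gamma$ for all $z$. Then $z\mapsto F(g(z)\Gamma)$, for Lipschitz $F$, is a function on $\F_p$, called a $p$-periodic nilsequence. A horizontal character is a continuous homomorphism $\eta:G\to\mathbb R$ with $\eta(\Gamma)\subseteq\Z$. We use four known results, valid for each $s\geq1$ uniformly in the prime $p$.
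\begin{enumerate}
\item[(N1)] For $\delta>0$ there are $B,c>0$ such that every $1$-bounded $\phi$ on $\F_p$ with $\|\phi\|_{U^{s+1}}\geq\delta$ satisfies $|\E\phi\psi|\geq c$ for some $p$-periodic nilsequence $\psi$ of degree at most $s$ and complexity at most $B$. This is \cite[Theorem~3.3]{CS}, the periodic form, due to Szegedy \cite{Sz} and Manners \cite{Ma}, of the inverse theorem of \cite{GTZ}.
\item[(N2)] Conversely, for $B,c>0$ there is a $\delta>0$ such that $|\E\phi\psi|\leq c$ for all such $\psi$ and all $1$-bounded $\phi$ with $\|\phi\|_{U^{s+1}}\leq\delta$. See \cite[Proposition~1.4 and Appendix~G]{GTZ4}.
\item[(N3)] For $\rho>0$ and a growth function $\mathcal F$ there is a $B_0$ such that every $\phi:\F_p\to[0,1]$ can be written as $\psi+\phi'+\phi''$ with the following properties, for some $B\leq B_0$. The function $\psi$ is a $[0,1]$-valued $p$-periodic nilsequence of degree at most $s$ and complexity at most $B$, while $\phi',\phi''$ are $1$-bounded, $\|\phi'\|_2\leq\rho$ and $\|\phi''\|_{U^{s+1}}\leq1/\mathcal F(B)$. See \cite[Theorem~3.4]{CS}.
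\item[(N4)] For a continuous $F$ on a filtered nilmanifold and $\delta>0$ there is a finite set of nontrivial horizontal characters with the following property. If $g$ is $p$-periodic and $|\E_zF(g(z)\Gamma)-\int F|\geq\delta$, then $\eta\circ g$ is constant modulo $1$ for some $\eta$ in this set. This is the periodic case of the theorem of Green and Tao \cite{GT}; see \cite[Theorem~2.9]{Ku}.
\end{enumerate}
\end{notn}

\begin{defn} From now on $p$ tends to infinity through an infinite set $\mathcal P$ of primes, and objects may depend on $p$ unless they are called fixed. In proving that a quantity tends to zero we may freely pass to infinite subsets of $\mathcal P$, which we call shrinking $\mathcal P$.

A \emph{nilfamily} is a family of functions $\psi(z)=F(g(z)\Gamma)$ on $\F_p$, where the filtered nilmanifold $G/\Gamma$ and the continuous function $F$ are fixed, and $g$ is a $p$-periodic polynomial sequence. Products of nilfamilies are nilfamilies, and so is $z\mapsto\psi(uz)$ for any $u\in\F_p$. There are only finitely many filtered nilmanifolds of bounded complexity. So by the Arzel\`a--Ascoli theorem $p$-periodic nilsequences of bounded complexity agree with a nilfamily up to a uniform error $o(1)$, after shrinking $\mathcal P$.

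A unit $\ell$ modulo $p-1$ is \emph{generic} if for all fixed positive integers $a,b$ we have $a\ell\not\equiv b\pmod{p-1}$ for all large $p$.
\end{defn}

The next lemma is a variant of \cite[Proposition~5.2]{CS}.

\begin{lemma}\label{lem:reduce} After shrinking $\mathcal P$, every nilfamily agrees up to a uniform error $o(1)$ with a nilfamily $F(g(z)\Gamma)$ such that, for each fixed nontrivial horizontal character $\eta$, the function $\eta\circ g$ is nonconstant modulo $1$ for all large $p$.
\end{lemma}

\begin{proof} We use induction on $\dim G$. Let $s$ be the degree of the filtration. Write $g(0)=a\gamma_0$ with $\gamma_0\in\Gamma$ and $a$ in a fixed compact set. We may assume that $a\to a_\infty$. Replacing $g$ by $a^{-1}g\gamma_0^{-1}$ and $F$ by $F(a_\infty\,\cdot)$, we may assume that $g(0)=1$.

If the conclusion fails for some $\eta$, then after shrinking $\mathcal P$ the polynomial $P=\eta\circ g$ is integer-valued, with $P(0)=0$. Let $j$ be maximal with $\eta(G_j)\neq0$, so that $\deg P\leq j$. Fix $\gamma\in\Gamma\cap G_j$ with $b=\eta(\gamma)>0$. For large $p$ there is an integer $u\equiv1\pmod p$ divisible by $b\,s!$, and then $b\mid P(uz)$ for every $z\in\Z$. Therefore
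$$g'(z)=g(uz)\,\gamma^{-P(uz)/b}$$
is a polynomial sequence with values in $G'=\ker\eta$, and $g'(z)\Gamma=g(z)\Gamma$. The groups $G'\cap G_i$ and $G'\cap\Gamma$ define a filtered nilmanifold of smaller dimension, to which the induction hypothesis applies.
\end{proof}

By a diagonal hypersurface of degree $m\geq1$ we mean a set of the form $\{u\in\F_p^k\mid\sum_ic_iu_i^m=0\}$, where the $c_i\in\F_p$ are not all zero.

\begin{lemma}\label{lem:dilate} Let $\psi$ be a nilfamily with $\E\psi\to0$, and fix $k\geq1$ and $\delta>0$. After shrinking $\mathcal P$, the set
$$\Big\{u\in\F_p^k\ \Big|\ \big|\E_{t\in\F_p}\psi(tu_1)\cdots\psi(tu_k)\big|\geq\delta\Big\}$$
is covered by $O(1)$ diagonal hypersurfaces of degree $O(1)$.
\end{lemma}

\begin{proof} We may take $\psi=F(g(\cdot)\Gamma)$ as in Lemma~\ref{lem:reduce}, of degree at most $s<p$. By (N4) we have $\int F=0$, so $F^{\otimes k}$ has integral zero on $(G/\Gamma)^k$. Applying (N4) to this product we get a fixed finite set of nonzero tuples $(\eta_1,\ldots,\eta_k)$ of horizontal characters such that, for each $u$ in our set, $t\mapsto\sum_i\eta_i(g(tu_i))$ is constant modulo $1$ for one of these tuples.

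A $p$-periodic polynomial map $\sum_{j\leq s}a_j\binom zj$ from $\Z$ to $\mathbb R/\Z$ has $pa_j=0$ for $j\geq1$, as one sees by taking differences and using downward induction on $j$. Hence
$$\eta_i(g(z))\equiv\eta_i(g(0))+P_i(z)/p\pmod1,$$
where $P_i\in\F_p[z]$ has degree at most $s$ and no constant term. For large $p$ not all $P_i$ vanish, by the choice of $g$. Choose $m$ such that the coefficients $c_i$ of $z^m$ in the $P_i$ are not all zero. If $\sum_iP_i(tu_i)$ is constant in $t$, then $\sum_ic_iu_i^m=0$. Thus each tuple accounts for one diagonal hypersurface.
\end{proof}

\begin{lemma}\label{lem:binomial} Let $\ell$ be generic, fix $m,m'\geq1$, and set
$$S(a,b)=\E_{z\in\F_p}\e(az^{m\ell}+bz^{m'}).$$
Then $S(a,b)=o(1)$ uniformly for $(a,b)\neq(0,0)$, and $\sum_a|S(a,b)|^2\leq m$ for every $b$.
\end{lemma}

\begin{proof} The second claim follows from Parseval's identity, since $z\mapsto z^{m\ell}$ is at most $m$-to-one. For the first, recall that the sum of $\e$ over a coset of a subgroup of $\F_p^*$ has modulus at most $\sqrt p$, by the evaluation of Gauss sums. This settles the case $ab=0$.

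Let $ab\neq0$ and $d=\gcd(m\ell-m',p-1)$. The integer $j=(p-1)/d$ satisfies $jm\ell\equiv jm'$, so $j\to\infty$ and $d=o(p)$. By Bourgain's theorem \cite[Theorem~1]{Bo}, a binomial sum is $O(p^{1-c})$ for an absolute $c>0$ if both exponents and their difference have greatest common divisor less than $p^{3/4}$ with $p-1$. This settles the case $d<p^{3/4}$.

If $d\geq p^{3/4}$, split $\F_p^*$ into the $j$ cosets on which $z^{m\ell-m'}$ has a constant value $\zeta$. On such a coset the phase is $(a\zeta+b)z^{m'}$. The coefficient vanishes for at most one $\zeta$, and every other coset contributes at most $m'\sqrt p$. So $p|S(a,b)|\leq1+d+m'p^{3/4}=o(p)$.
\end{proof}

\begin{lemma}\label{lem:monomial} Let $\ell$ be generic, and fix $m\geq1$ and $r\geq2$. Then $\|\e(cz^{m\ell})\|_{U^r}\to0$ uniformly for $c\in\F_p^*$.
\end{lemma}

\begin{proof} By (N1) it suffices to show that $\E_z\psi(z)\e(cz^{m\ell})\to0$ for every real nilfamily $\psi$ and every choice of $c\neq0$. This holds for constant $\psi$ by Lemma~\ref{lem:binomial}, so after shrinking $\mathcal P$ we may assume that $\E\psi\to0$. The set
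$$\Sigma=\{u\in\F_p^4\mid u_1^{m\ell}+u_2^{m\ell}=u_3^{m\ell}+u_4^{m\ell}\}$$
has at most $mp^3$ elements and is invariant under dilations. Therefore
$$\sum_{a\in\F_p}\big|\E_z\psi(z)\e(az^{m\ell})\big|^4=p^{-3}\sum_{u\in\Sigma}\E_{t\neq0}\prod_{i=1}^4\psi(tu_i).$$
By Lemma~\ref{lem:dilate} this tends to zero, provided that $\Sigma$ meets every diagonal hypersurface $\sum_ic_iu_i^{m'}=0$ of fixed degree in $o(p^3)$ points. The size of this intersection is
$$p^2\sum_{b\in\F_p}\sum_{a\in\F_p}S(a,bc_1)S(a,bc_2)S(-a,bc_3)S(-a,bc_4).$$
Choose $i$ with $c_i\neq0$. Apply the Cauchy--Schwarz inequality to two of the other three factors, and bound the remaining one by $1$. By Lemma~\ref{lem:binomial} the inner sum has modulus at most $m\max_a|S(a,bc_i)|$. This is at most $m$ for $b=0$ and is uniformly $o(1)$ for $b\neq0$, as required.
\end{proof}

\begin{lemma}\label{lem:cubes} Let $\ell$ be generic, let $\psi$ be a nilfamily with $\E\psi\to0$, and fix $r\geq2$. Then
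$$\E_{z\in\F_p,\,h\in\F_p^r}\Big|\E_{t\in\F_p}\prod_{\omega\in\{0,1\}^r}\psi\big(t(z+\langle\omega,h\rangle)^\ell\big)\Big|\longrightarrow0.$$
\end{lemma}

\begin{proof} By Lemma~\ref{lem:dilate} it is enough to show that the point with coordinates $u_\omega=(z+\langle\omega,h\rangle)^\ell$ lies on a diagonal hypersurface $\sum_\omega c_\omega u_\omega^m=0$ of fixed degree with probability $o(1)$. By the Gowers--Cauchy--Schwarz inequality this probability is
$$\E_{b\in\F_p}\E_{z,h}\prod_\omega\e\big(bc_\omega(z+\langle\omega,h\rangle)^{m\ell}\big)\leq\E_{b\in\F_p}\min_\omega\|\e(bc_\omega z^{m\ell})\|_{U^r},$$
which tends to zero by Lemma~\ref{lem:monomial}.
\end{proof}

\begin{thm}\label{thm:indep} Fix $K\geq1$. Let $\ell_1,\ldots,\ell_K$ be units modulo $p-1$ such that $\ell_i/\ell_j$ is generic whenever $i\neq j$, and let $\psi_1,\ldots,\psi_K$ be nilfamilies. Then
$$\E_{z\in\F_p}\prod_{j=1}^K\psi_j(z^{\ell_j})=\prod_{j=1}^K\E\psi_j+o(1).$$
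\end{thm}

\begin{proof} We use induction on $K$, the case $K=1$ being trivial. We may assume that the $\psi_j$ are real and, after a substitution, that $\ell_K=1$. Then $\ell_1$ is generic. The induction hypothesis covers the case of a constant $\psi_1$, so after shrinking $\mathcal P$ we may also assume that $\E\psi_1\to0$. Set $\phi(z)=\prod_{j<K}\psi_j(z^{\ell_j})$. We must show that $\E\phi\psi_K\to0$. By (N2) and the density of Lipschitz functions it suffices to show that $\|\phi\|_{U^r}\to0$ for every fixed $r\geq2$.

Replacing $(z,h)$ by $(tz,th)$ in the definition of the norm gives
$$\|\phi\|_{U^r}^{2^r}=\E_{z,h}\E_{t\neq0}\prod_{j<K}\Psi_{j,z,h}(t^{\ell_j}),$$
where
$$\Psi_{j,z,h}(t)=\prod_{\omega\in\{0,1\}^r}\psi_j\big(t(z+\langle\omega,h\rangle)^{\ell_j}\big).$$
However $(z,h)$ is chosen for each $p$, the $\Psi_{j,z,h}$ are nilfamilies. Applying the induction hypothesis to the worst choice, we see that the average over $t$ equals $\prod_{j<K}\E\Psi_{j,z,h}+o(1)$ uniformly in $(z,h)$. The factors are bounded, and $\E_{z,h}|\E\Psi_{1,z,h}|\to0$ by Lemma~\ref{lem:cubes}.
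\end{proof}

\section{Exceptional primitive roots and Szemer\'edi's theorem}

\begin{notn}\label{notn:roots} We keep the conventions of the previous section. Fix $K$, and let $\eps_1,\ldots,\eps_K$ be primitive roots which, for every fixed $H$, are pairwise $H$-unrelated for all large $p$. If we write $\eps_j=\eps_1^{\ell_j}$, this says that the ratios $\ell_i/\ell_j$ with $i\neq j$ are generic. So by Theorem~\ref{thm:indep}
\begin{equation}\label{eq:indep}
\E_{a\in\Z/(p-1)\Z}\prod_{j=1}^K\psi_j(\eps_j^a)=\prod_{j=1}^K\E\psi_j+o(1)
\end{equation}
for all nilfamilies $\psi_j$. Note also that $\eps_j^a\in A_{\eps_j,y}$ if and only if $\kappa(a)=y$.
\end{notn}

\begin{lemma}\label{lem:model} Fix $N\geq2$, $\rho>0$ and a Lipschitz function $\theta:[0,1]\to[0,1]$, and let $A\subseteq\F_p$. After shrinking $\mathcal P$ there is a $[0,1]$-valued nilfamily $\psi$ such that
$$|\E(1_A-\psi)|\leq\|1_A-\psi\|_{U^N}\leq\rho\quad\textrm{and}\quad|\E\big((1_A-\psi)\,\theta(\psi)\big)|\leq\rho.$$
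\end{lemma}

\begin{proof} Apply (N3) to $1_A$ with $s=N-1$. Since $\|\phi'\|_{U^N}^{2^N}\leq\|\phi'\|_2$ for $1$-bounded $\phi'$, we can make $\phi'$ contribute at most $\rho/3$ to both quantities. The complexity of $\theta(\psi)$ is bounded in terms of $B$ and $\theta$. So by (N2) the same holds for $\phi''$ if $\mathcal F$ grows fast enough. Passing to a nilfamily costs a further $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prime}] Suppose that the claim fails for some $N$, $q$ and $\tau\leq1$. By \eqref{eq:disc} and the pigeonhole principle there is then a sequence of primes $p$, colourings $\kappa$ and colours $y$ for which the number of primitive roots $\eps$ with
$$\|1_{A_{\eps,y}}-\alpha_y\|_{U^N}>\tau/N$$
tends to infinity. Set $v=(\tau/2N)^{2^{N+1}}$ and fix $K>4/v^2$. A given primitive root fails to be $H$-unrelated to at most $H^3$ roots, so among these $\eps$ we can greedily choose $\eps_1,\ldots,\eps_K$ as in Notation~\ref{notn:roots}.

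Apply Lemma~\ref{lem:model} to each $A_{\eps_j,y}$ with $\rho=v/5$ and $\theta(u)=u$, and let $\psi_j$ be the resulting nilfamily. For large $p$ we have $\|\psi_j-\E\psi_j\|_{U^N}\geq\tau/2N$, so the variance of $\psi_j$ is at least $v$. Hence the functions $\phi_j(a)=\psi_j(\eps_j^a)-\E\psi_j$ satisfy
$$\E_a1_{\kappa^{-1}(y)}(a)\phi_j(a)\geq v-2\rho-o(1)\geq v/2.$$
They are $1$-bounded, and $\E\phi_i\phi_j=o(1)$ for $i\neq j$ by \eqref{eq:indep}. Therefore
$$Kv/2\leq\|\phi_1+\cdots+\phi_K\|_2\leq\sqrt K+o(1),$$
which contradicts the choice of $K$.
\end{proof}

\begin{lemma}\label{lem:szemeredi} For all $N$ and $\delta>0$ there is a $c>0$ such that, if $p$ is large in terms of $N$ and $\delta$, then for every $S\subseteq\F_p$ of density at least $\delta$ and every $X\subseteq\F_p^n$ with $|X|\leq N$ we have
$$\E_{\uw,T}\prod_{\ux\in X}1_S(T+\langle\ux,\uw\rangle)\geq c.$$
\end{lemma}

\begin{proof} We use the multidimensional Szemer\'edi theorem \cite{FK} in its counting form, which follows from the hypergraph removal lemma \cite{Go}. It gives a $c'=c'(N,\delta)\in(0,\delta]$ with the following property. If $S'\subseteq\F_p^X$ has density at least $\delta$, then for a proportion at least $c'$ of the pairs $(u,t)\in\F_p^X\times\F_p$, adding $t$ to any one coordinate of $u$ gives a point of $S'$.

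Fix $\uw$ and put $a_{\ux}=\langle\ux,\uw\rangle$. If some $a_{\ux}$ is nonzero, take $S'=\{u\mid\sum a_{\ux}u_{\ux}\in S\}$ to get
$$\E_{T,t}\prod_{\ux\in X}1_S(T+ta_{\ux})\geq c'.$$
This is also true if all $a_{\ux}$ vanish. Now discard $t=0$ and average over $\uw$. The claim follows with $c=c'/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}] Suppose that the claim fails for some $N,q,K$ and $\tau\leq1$. Then there is a sequence of primes, of colourings satisfying the hypothesis, and of primitive roots as in Notation~\ref{notn:roots}, such that no $\Phi_{\kappa,\eps_j}$ is $N$-universal.

Define $\gamma>0$ by $q(5K\gamma)^{1/K}=\tau/2$. Let $\theta$ be $0$ on $[0,\gamma]$, $1$ on $[2\gamma,1]$ and linear in between. Let $c$ be the constant of Lemma~\ref{lem:szemeredi} for $\delta=\tau/2$, and fix $0<\rho<\min(\gamma,c\gamma^N/N)$. Let $\psi_{j,y}$ be the nilfamily which Lemma~\ref{lem:model} attaches to $A_{\eps_j,y}$, and set $b_{j,y}=\E\,\theta(\psi_{j,y})$. Then
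$$\E\big(1_{A_{\eps_j,y}}(1-\theta(\psi_{j,y}))\big)\leq\E\big(\psi_{j,y}(1-\theta(\psi_{j,y}))\big)+2\rho\leq4\gamma.$$
For $u_j\in[0,1]$ we have $1\leq\prod_ju_j+\sum_j(1-u_j)$. Take $u_j=\theta(\psi_{j,y}(\eps_j^a))$, multiply by $1_{\kappa^{-1}(y)}(a)$ and average over $a$. By \eqref{eq:indep} we get
$$\alpha_y\leq\prod_{j=1}^Kb_{j,y}+5K\gamma$$
for large $p$. By the subadditivity of the $K$-th root and the inequality between the arithmetic and geometric means,
$$q-1+\tau\leq\sum_y\alpha_y^{1/K}\leq\frac1K\sum_{j=1}^K\sum_yb_{j,y}+\frac\tau2.$$
So $\sum_yb_{j,y}\geq q-1+\tau/2$ for some $j$. Let
$$S=\{z\in\F_p\mid\psi_{j,y}(z)>\gamma\textrm{ for every }y\in Y\}.$$
Since $\sum_y\theta(\psi_{j,y})\leq q-1+1_S$, the set $S$ has density at least $\tau/2$. Now let $X\subseteq\F_p^n$ with $|X|\leq N$, and let $f:X\to Y$ be arbitrary. Lemmas~\ref{lem:neumann} and~\ref{lem:szemeredi} give
$$\frac{R_f(\kappa,\eps_j)}{p^{n+1}}\geq\E_{\uw,T}\prod_{\ux\in X}\psi_{j,f(\ux)}(T+\langle\ux,\uw\rangle)-N\rho\geq c\gamma^N-N\rho>0.$$
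Thus $\Phi_{\kappa,\eps_j}$ is $N$-universal, which is a contradiction.
\end{proof}

It remains to construct the examples. For $m\geq2$ define $\iota_m:\F_p\to\{0,\ldots,m-1\}$ by $\iota_m(z)=\lfloor mz/p\rfloor$, where $0\leq z<p$.

\begin{lemma}\label{lem:patterns} Fix integers $m\geq2$ and $\ell\geq1$. The number of maps on $\{-1,1\}^n$ of the form $\ux\mapsto\iota_m((T+\langle\ux,\uw\rangle)^\ell)$ is at most $\exp(O_{m,\ell}(n^{\ell+1}))$, uniformly in $p$.
\end{lemma}

\begin{proof} Each such map is $\lfloor mP(\ux)\rfloor$ modulo $m$, for a real polynomial $P$ of degree at most $\ell$ whose $d\leq(n+1)^\ell$ coefficients lie in $[0,1)$. It is determined by the position of the coefficient vector relative to the $L=2^n(2dm+1)$ hyperplanes $mP(\ux)=i$, where $|i|\leq dm$. An arrangement of $L$ hyperplanes in $\mathbb R^d$ has at most $(2L+1)^d$ faces.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}] It is enough to find $N=N(q)$ such that the colouring exists for all large $p$ along any sequence as in Notation~\ref{notn:roots} with $q\mid p-1$. Let $m=\lfloor(1-\tau/2)q\rfloor$, and regard $Y'=\{0,\ldots,m-1\}$ as a subset of $Y$. By \eqref{eq:indep} for linear phases and Weyl's criterion, the vector $v(a)=(\iota_m(\eps_j^a))_{j\leq K}$ is asymptotically uniformly distributed on $(Y')^K$.

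For large $q$ we have $K\leq(1-\tau/3)m\log m$. So by the coupon collector's theorem a uniform element of $(Y')^K$ omits some colour of $Y'$ with probability at least $1-\tau/4$. For each vector $v$ which omits a colour, divide the exponents $a$ with $v(a)=v$ as evenly as possible among the omitted colours. By symmetry each colour of $Y'$ receives a proportion at least $(1-\tau/4)/m-o(1)>1/q$ of all exponents. Keep exactly $(p-1)/q$ of them for each colour of $Y'$, and divide all remaining exponents evenly among the colours of $Y\setminus Y'$.

The resulting colouring $\kappa$ is balanced, and $\Phi_{\kappa,\eps_j}(z)\neq\iota_m(z)$ for all $j$ and all $z\neq0$. By Lemma~\ref{lem:patterns} each $\Phi_{\kappa,\eps_j}$ realises at most $\exp(O_q(n^2))(q-1)^{2^n}$ maps on $\{-1,1\}^n$. This is less than $q^{2^n}$ when $n$ is large in terms of $q$, and we take $N=2^n$.
\end{proof}

\begin{rem}\label{rem:sharp} Let $q=2$, fix a primitive root $\eps_0$, and consider the balanced colouring $\kappa(a)=\iota_2(\eps_0^a)$. If $\ell$ is prime to $p-1$ and $\eps^\ell=\eps_0$, then $\Phi_{\kappa,\eps}(z)=\iota_2(z^\ell)$. By Lemma~\ref{lem:patterns} this is not $N$-universal once $N$ is large in terms of $\ell$. For every $E$ there are infinitely many primes $p$ with $p-1$ prime to all odd $\ell\leq E$. So the number of exceptions in Corollary~\ref{cor:main} cannot be bounded independently of $N$, and the roots in Theorem~\ref{thm:few} cannot merely be assumed distinct.

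Finally, Corollary~\ref{cor:inverse} is special to two outputs. Put $\Phi(z)=\iota_2(z)$ if $\iota_2(z)=\iota_2(1/z)$, and $\Phi(z)=2$ otherwise. The three densities tend to $1/4$, $1/4$ and $1/2$, and $\Phi(z)=\Phi(1/z)$. Since $\Phi(z)\neq1-\iota_2(z)$ for all $z$, the count in the last proof shows that $\Phi$ is not $N$-universal for some absolute constant $N$.
\end{rem}

\end{document}
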